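\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\hit}{\operatorname{hit}}

\begin{document}

\title{The Exact Price of Determinism in Long-term Fair Submodular Maximization with Disjoint Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Exact Price of Determinism}
\institute{}
\maketitle

\begin{abstract}
In long-term fair submodular maximization, a lottery over sets of bounded size must meet group quotas in expectation. Tang, Yuan and Mensah-Boateng showed that, for a monotone utility and disjoint groups, a single set meets the rounded quotas and keeps a $(1-1/e)^2$ fraction of the best lottery's value. We determine how far this can be improved: for every number $m\ge2$ of groups, the optimal constant is $1-(1-1/m)^m$. The known constant $8/9$ for one group is thus the only exception to the formula. We also find the exact worst-case ratio of lotteries over $k$ sets, when the lower quotas add up to the size limit and each quota may be missed by less than one item. In particular, $o(m)$ sets give no asymptotic advantage over one. These results concern which solutions exist, regardless of running time.
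\end{abstract}

\section{Introduction}
Submodular functions model utilities with diminishing returns, such as the coverage of a summary or the appeal of a list of recommended products. When the items belong to demographic groups, it is common to bound the number selected from each group.

Tang, Yuan and Mensah-Boateng \cite{TYM} proposed enforcing these bounds only on average. A solution is a lottery over sets of at most $b$ items, and the expected number of items from group $V_t$ must lie in $[\alpha_t,\beta_t]$. For disjoint groups, their deterministic algorithms rest on two comparisons with the optimal lottery. The best fair product distribution achieves a $1-1/e$ fraction of its value \cite[Lemma 2]{TYM}. The best single set with counts in $[\lfloor\alpha_t\rfloor,\lceil\beta_t\rceil]$ achieves a $(1-1/e)^2$ fraction \cite[Lemma 3]{TYM}. Applying their rounding to the best product distribution immediately raises the second constant to $1-1/e$.

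These constants ignore the number of groups, which is often small. Consider a shop with two display slots and two groups of sellers, each entitled to one slot on average. The shop can show one product from each group every day, or alternate between the groups. Our results show that the best fixed display can lose a quarter of the optimal utility. They also show that no instance with two groups loses more, whatever the quotas and the size of the display.

\subsection{Our Contributions}
The following results assume a non-negative monotone submodular utility and a partition of the items into $m$ groups. A solution is \emph{near feasible} if it always respects the size limit and its expected counts miss each quota by less than one item.
\begin{itemize}
\item For every $m\ge2$, the optimal constant in both comparisons above is $1-(1-1/m)^m$ (Theorem~\ref{thm:det}). The main work is the guarantee. Linear programming gives an optimal lottery with $m+1$ sets, which leads only to $1-(1-1/(m+1))^{m+1}$. We show that the extra set does not lower the worst-case ratio once $m\ge2$.
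\item If $\sum_t\alpha_t=b$, the worst-case ratio of near feasible lotteries over $k<m$ sets is exactly
\[
\rho(m,k)=1-\frac{m-k}{m}\Bigl(\frac{m-k}{m-k+1}\Bigr)^{m-k}.
\]
For general quotas it lies between $\rho(m+1,k)$ and $\rho(m,k)$ (Theorem~\ref{thm:support}).
\item For fixed $\gamma\in[0,1]$, near feasible lotteries with entropy at most $\gamma\log_2m$ have worst-case ratio $1-(1-\gamma)/e+o(1)$ (Corollary~\ref{cor:entropy}). Near feasible schedules with $T>m\ge2$ rounds have worst-case ratio $1-\Theta(m/T)$ (Theorem~\ref{thm:horizon}).
\end{itemize}

\subsection{Additional Related Works}
The closest result is due to Badanidiyuru, Dobzinski and Oren \cite{BDO}. They round a linear program that imposes one cardinality constraint in expectation, and prove that its integrality gap is $9/8$. This gives the constant $8/9$ for deterministic solutions with one group. The idea of combining the few sets of a basic solution is theirs. For $m\ge2$, the best earlier bound we know is $1-1/e$, which follows from the correlation gap \cite{ADSY,CCPV}.

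Pipage rounding \cite{AS,CCPV} was applied to group quotas in \cite{CHV}. Later work on fairness in expectation treats general group utilities \cite{TY} and an additional matroid constraint \cite{ETNV,MST}. Our examples use a standard product function, familiar from welfare maximization with $m$ players \cite{MSV}, where the expression $1-(1-1/m)^m$ also appears. Polynomially many value queries cannot beat $1-1/e$ by a constant even without quotas \cite{NW}, so our larger constants are not approximation ratios in that model.

\section{Preliminaries and Problem Statement}
Let $V_1,\dots,V_m$ partition $V$, and let $f:2^V\to\mathbb R_+$ be monotone and submodular. Let $b$ be a positive integer and $\mathcal F=\{S\subseteq V:|S|\le b\}$. A \emph{lottery} is a probability distribution on $\mathcal F$. (The formulation in \cite{TYM} allows total mass below one; giving the rest to $\emptyset$ loses nothing.) We write $\zeta(U)=\sum_{i\in U}\zeta_i$. The multilinear extension $F(\zeta)$ is the expected utility when each item $i$ is chosen independently with probability $\zeta_i$. We keep the problem names of \cite{TYM}. Each constraint below applies to all $t\in[m]$.

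\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}\small
\textbf{P.0} Maximize $\mathbb E f(S)$ over lotteries with $\alpha_t\le\mathbb E|S\cap V_t|\le\beta_t$.\\[3pt]
\textbf{P.1} Maximize $F(\zeta)$ over $\zeta\in[0,1]^V$ with $\zeta(V)\le b$ and $\alpha_t\le\zeta(V_t)\le\beta_t$.\\[3pt]
\textbf{P.2} Maximize $f(S)$ over $S\in\mathcal F$ with $\lfloor\alpha_t\rfloor\le|S\cap V_t|\le\lceil\beta_t\rceil$.
\end{minipage}}
\end{center}

We assume that \textbf{P.0} is feasible, with optimal value $OPT>0$. A lottery is \emph{near feasible} if $\alpha_t-1<\mathbb E|S\cap V_t|<\beta_t+1$ for all $t$. For a single set this is exactly the constraint of \textbf{P.2}. The \emph{worst-case ratio} of a class of solutions is the infimum, over instances, of the best value in the class divided by $OPT$.

\begin{lemma}\label{lem:sparse}
Some optimal lottery uses at most $m+1$ sets. If $\sum_t\alpha_t=b$, then $m$ sets suffice.
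\end{lemma}
\emph{Proof:} Fix the expected counts of an optimal lottery. Together with total mass one, these are $m+1$ linear equations, and we take a basic optimal solution. If $\sum_t\alpha_t=b$, only sets of size $b$ can be used. The mass equation then follows from the other $m$. $\Box$

\medskip
Consider sets $S_j$ with values $v_j=f(S_j)$ and \emph{rates} $y_j\in[0,1]$. Choose each index $j$ independently with probability $y_j$. Let $M(y)$ be the expected largest chosen value, counting zero if nothing is chosen. Put $H_\sigma=\{j:v_j>\sigma\}$ and $\hit_y(H)=1-\prod_{j\in H}(1-y_j)$. Then
\begin{equation}\label{eq:layers}
M(y)=\int_0^\infty\hit_y(H_\sigma)\,d\sigma,\qquad
y\cdot v=\int_0^\infty y(H_\sigma)\,d\sigma .
\end{equation}

Let $\phi_h(x)=1-(1-x/h)^h$ and $r_h=\phi_h(1)$. The function $\phi_h(x)/x=\frac1h\sum_{i=0}^{h-1}(1-x/h)^i$ is convex and non-increasing on $[0,h]$. Suppose that $y$ has at most $h$ nonzero coordinates in $H$, and that $y(H)\le x\le h$. The AM--GM inequality gives
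\begin{equation}\label{eq:hit}
\hit_y(H)\ge\phi_h(y(H))\ge y(H)\,\phi_h(x)/x .
\end{equation}
In particular, a probability vector $p$ with at most $h$ nonzero products $p_jv_j$ satisfies
\begin{equation}\label{eq:few}
M(p)\ge r_h\,p\cdot v .
\end{equation}

\begin{lemma}[Merging]\label{lem:merge}
Let $\mu_t=\sum_jy_j|S_j\cap V_t|$. Suppose that $\mu_t\le|V_t|$ for all $t$ and that $\sum_t\mu_t\le b$. Then there are $\zeta\in[0,1]^V$ and $A\in\mathcal F$ with
\[
\zeta(V_t)=\mu_t,\qquad \lfloor\mu_t\rfloor\le|A\cap V_t|\le\lceil\mu_t\rceil,\qquad f(A)\ge F(\zeta)\ge M(y).
\]
\end{lemma}
\emph{Proof:} Independently for each $j$, let $R_j$ contain each item of $S_j$ independently with probability $y_j$. Every submodular $g$ satisfies $\mathbb E g(R_j)\ge y_jg(S_j)+(1-y_j)g(\emptyset)$ \cite[Lemma 2.2]{FMV}. Apply this to one $j$ at a time, conditioning on the other random sets. It shows that $\mathbb Ef(\bigcup_jR_j)$ is at least the expected utility of the union obtained by taking each whole $S_j$ with probability $y_j$. By monotonicity, this is at least $M(y)$.

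Items belong to $\bigcup_jR_j$ independently, and their probabilities sum to at most $\mu_t$ on $V_t$. Raise them until equality holds, and call the result $\zeta$. The pipage rounding of \cite[Section 3.1 and proof of Theorem 1]{TYM} turns any $\zeta$ with $\zeta(V)\le b$ into a set $A\in\mathcal F$ with $f(A)\ge F(\zeta)$, rounding each $\zeta(V_t)$ up or down. $\Box$

\medskip
All our examples use $m$ groups of $R$ items, the limit $b=R$, and the utility
\begin{equation}\label{eq:example}
f_R(S)=1-\prod_{t\in[m]}\Bigl(1-\frac{|S\cap V_t|}{R}\Bigr).
\end{equation}
This is a normalized coverage function: item $i$ of $V_t$ covers the points of $[R]^m$ whose $t$-th coordinate is $i$. If $\alpha=\beta$ and $\sum_t\alpha_t=R$, selecting $V_t$ with probability $\alpha_t/R$ is fair, so $OPT=1$.

\section{Near Feasible Deterministic Solutions}
\subsection{Algorithm Design}
We convert an optimal lottery into one set in three phases.
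\begin{itemize}
\item Phase 1: Write the lottery as sets $S_0,\dots,S_m$ with probabilities $p_0,\dots,p_m$, some possibly zero (Lemma~\ref{lem:sparse}).
\item Phase 2: Find $d\in\mathbb R^{m+1}\setminus\{0\}$ with $\sum_jd_j|S_j\cap V_t|=0$ for all $t\in[m]$. The line $p+\mathbb Rd$ meets $[0,1]^{m+1}$ in a segment. Among $p$ and the two endpoints, choose the point $y$ with the largest $M(y)$.
\item Phase 3: Merge the sets at rates $y$ (Lemma~\ref{lem:merge}).
\end{itemize}
The rates in Phase 2 preserve the expected group counts, but they need not sum to one.

\subsection{Performance Analysis}
\begin{theorem}\label{thm:det}
For $m\ge2$ disjoint groups, the optimal values of \textbf{P.1} and \textbf{P.2} are both at least $(1-(1-1/m)^m)\,OPT$. For each $m\ge2$, both bounds hold with equality on a coverage instance with integer quotas.
\end{theorem}

The theorem rests on the following inequality.

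\begin{lemma}\label{lem:line}
Let $m\ge2$, let $v\in\mathbb R_+^{m+1}$, and let $p\in\mathbb R_+^{m+1}$ be a probability vector. Intersect any line through $p$ with $[0,1]^{m+1}$. Then $p$ or an endpoint of this segment satisfies $M(y)\ge r_m\,p\cdot v$.
\end{lemma}

\noindent\emph{Proof of Theorem~\ref{thm:det}:} The point chosen in Phase 2 has $M(y)\ge r_mOPT$ by Lemma~\ref{lem:line}. Its counts $\mu_t$ are those of the optimal lottery, so Lemma~\ref{lem:merge} applies. It gives feasible solutions of \textbf{P.1} and \textbf{P.2} with at least this value.

For tightness, take $f_R$ with $R=m$ and $\alpha_t=\beta_t=1$. Then $OPT=1$, while $F(\zeta)=1-\prod_t(1-\zeta(V_t)/m)=r_m$ for every feasible $\zeta$. This includes the indicator vectors of all sets feasible for \textbf{P.2}. $\Box$

\medskip
\noindent\textbf{Remark 1:} The fractional guarantee extends to any $m\ge2$ non-negative linear costs. For every random set $S$, some product distribution has no larger expected costs and has value at least $r_m\mathbb Ef(S)$. To see this, replace counts by costs in Phases 1 and 2, and use the distribution of $\bigcup_jR_j$.

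\subsection{Proof of Lemma~\ref{lem:line}}
If $p$ itself fails, we show that all values except the smallest lie close together. We then choose a linear function whose maximum on the segment is attained at a good endpoint.

For the rest of this section, let
\[
n=m-1,\quad \phi=\phi_m,\quad r=r_m,\quad q=\phi'(1)=(n/m)^n,\quad Q=1/q,\quad c=r-q .
\]
Then $1-r=qn/m$. The ratio $a_0=r/q=Q-n/m$ equals $3/2$, $19/12$ and $175/108$ for $m=2,3,4$. Together with the last value, the classical bounds $\frac e{2n+2}<e-Q<\frac e{2n+1}$ \cite[Part I, Problem 170]{PS} give
\begin{equation}\label{eq:const}
1.6\le a_0\le2,\qquad m(3-Q)\ge2.4,\qquad Q\ge64/27\qquad(m\ge4).
\end{equation}
Thus $a_0\ge3/2$ for all $m\ge2$, which means $2c\ge q$ and $3c\ge r$. The tangent to $\phi(x)/x$ at $x=1$ gives
\begin{equation}\label{eq:tangent}
\phi(x)/x\ge r+c(1-x).
\end{equation}

Put $\ell=p\cdot v$, and assume from now on that $M(p)<r\ell$. By (\ref{eq:few}), all $p_j$ and $v_j$ are positive. Reorder and rescale so that
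\[
v_0\le v_1=1\le v_2\le\dots\le v_m,
\]
and write $\ell=1+\epsilon$.

\begin{lemma}\label{lem:spread}
We have $v_m-1\le1/n$ and $\epsilon\le q/(2cm)$. If $m=2$, then also $\epsilon\le1/4$.
\end{lemma}
\emph{Proof:} Index $0$ contributes $v_0p_0\prod_{j\ge1}(1-p_j)$ to $M(p)$. Hence replacing $(v_0,p_0)$ by $(1,v_0p_0)$ changes neither $M(p)$ nor $\ell$. Now scale $p$ up to a probability vector. This does not decrease $\ell$. It preserves $M(p)<r\ell$, because $M$ is concave along rays from the origin and $M(0)=0$. So within this proof we may assume $v_0=v_1=1$.

Let $\pi=\min_jp_j\in(0,1/(m+1)]$. By AM--GM on the other $m$ coordinates,
\[
\prod_j(1-p_j)\le(1-r)(1-\pi)(1+\pi/n)^m\le(1-r)\bigl(1+\pi(1-\pi)/n\bigr).
\]
For $n=1$, the last step follows by expansion. For $n\ge2$, use $(1-\pi)(1+\pi/n)^n\le(1-\pi)e^\pi\le1-\pi^2/2$. By (\ref{eq:layers}) and $M(p)<r\ell$,
\begin{equation}\label{eq:deficit}
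\int_1^{v_m}\bigl(\hit_p(H_\sigma)-r\,p(H_\sigma)\bigr)d\sigma<D,\qquad\text{where } D=\frac qm\,\pi(1-\pi).
\end{equation}

For $1\le\sigma<v_m$, the set $H=H_\sigma$ is nonempty and omits $0$ and $1$, so $p(H)\le1-2\pi$. By (\ref{eq:hit}) and (\ref{eq:tangent}), the integrand is at least $c\,p(H)(1-p(H))\ge2c\pi\,p(H)$. Integrating gives $2c\pi\epsilon<D$, and so $\epsilon\le q/(2cm)$.

If $|H|=1$, the integrand equals $(1-r)p(H)\ge(1-r)\pi\ge nD$. For $m=2$ this is the only case, and (\ref{eq:deficit}) gives $\epsilon<\pi(1-\pi)\le1/4$. If $|H|\ge2$, then $2\pi\le p(H)\le1-2\pi$, so the integrand is at least
\[
2c\pi(1-2\pi)\ge q\pi\cdot\frac nm(1-\pi)=nD .
\]
Thus (\ref{eq:deficit}) gives $(v_m-1)nD<D$. $\Box$

\medskip
For $a\ge1$, define $L_a(y)=\sum_jy_j(1+a(v_j-1))$. Since $L_a$ is linear, some endpoint satisfies $L_a(y)\ge L_a(p)=1+a\epsilon$.

\begin{lemma}\label{lem:end}
Let $a\ge1$ and $0<s\le m$. Let $y$ be a boundary point of the cube with $L_a(y)\ge s$. Then one of the following holds.
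\begin{enumerate}
\item[(i)] $M(y)\ge1-(1-\phi_{m+1}(s))/a$.
\item[(ii)] There are $w\in[0,1]$, $x\in[0,n]$ and $u\in[0,1/n]$ with $w+(1+au)x\ge s$ and
\[
M(y)\ge G:=1-(1-w)(1-x/n)^n+u\,\phi_n(x).
\]
\end{enumerate}
\end{lemma}
\emph{Proof:} If $y_j=1$ for some $j\ge1$, then $M(y)\ge1$ and (i) holds.

Suppose that $y_0=1$. Put $\Pi=\prod_{j\ge1}(1-y_j)$ and $\delta=1-v_0-\sum_{j\ge1}y_j(v_j-1)$. When $0\notin H$, the probability of choosing exactly one index of $H$ is at least $y(H)\Pi$. Hence (\ref{eq:layers}) gives $M(y)\ge1-\delta\Pi$, which proves (i) if $\delta\le0$. Otherwise the $m+1$ non-negative numbers $a\delta,1-y_1,\dots,1-y_m$ have sum $m+1-L_a(y)\le m+1-s$. By AM--GM, $a\delta\Pi\le1-\phi_{m+1}(s)$, and (i) follows.

Finally, suppose that $y_i=0$. Let $i'$ be the smallest index other than $i$, and put $w=v_{i'}y_{i'}$. The other $n$ indices have values in $[1,v_m]$. Let $x$ be their total rate and $1+u$ their rate-weighted mean value, with $u=0$ if $x=0$. Lemma~\ref{lem:spread} gives $u\le1/n$. Since $v_{i'}\le1\le a$, we have $L_a(y)\le w+(1+au)x$. In (\ref{eq:layers}), the thresholds below $1$ contribute at least $1-(1-w)(1-x/n)^n$ by AM--GM. Those above $1$ contribute at least $u\phi_n(x)$ by (\ref{eq:hit}). $\Box$

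\medskip
\noindent\emph{Case 1: $\ell\le1$.} Take $a=4/(4-\ell)$ and $s=1+a\epsilon=3\ell/(4-\ell)\in(0,1]$. Apply Lemma~\ref{lem:end} to an endpoint with $L_a(y)\ge s$. Under (i), $\phi_{m+1}(s)\ge sr_{m+1}$ gives
\[
M(y)\ge\ell\bigl(\tfrac14+\tfrac34r_{m+1}\bigr)\ge r\ell .
\]
Indeed, the bracket is $7/9$ for $m=2$, and it exceeds $0.72>r_3\ge r$ for $m\ge3$.

Under (ii), $G$ is non-decreasing in $w$ and $x$, so we may lower them until $w+(1+au)x=s$. Then $Y=w+x$ lies in $(0,1]$, and $Y+ux=\ell(3+Y)/4$. By AM--GM, (\ref{eq:tangent}) and $3c\ge r$,
\[
G\ge\phi(Y)+u\phi(x)\ge(Y+ux)\frac{\phi(Y)}Y\ge r\ell\,\frac{(3+Y)(4-Y)}{12}\ge r\ell .
\]

\medskip
\noindent\emph{Case 2: $\ell>1$.} There is a $z>0$ with $\phi(1+z)=r\ell$ and
\begin{equation}\label{eq:range}
z\le1/2\ \text{ if }m\ne3,\qquad z\le2/3\ \text{ if }m=3 .
\end{equation}
To check this, use Lemma~\ref{lem:spread}. For $m=2$ it gives $r\ell\le15/16=\phi(3/2)$. For $m=3$ it gives $r\ell\le19/21<\phi(5/3)$. For $m\ge4$ it gives $r\epsilon\le qa_0/(2m(a_0-1))\le q/3$, whereas $\phi'(1+x)\ge q(1-x)$ implies $\phi(3/2)-r\ge3q/8$.

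Put $\tau=1-(1+z)/m$, so that $r\ell=1-\tau^m$. The next lemma is proved in Section~\ref{sec:slope}.

\begin{lemma}\label{lem:slope}
Under (\ref{eq:range}), there is an $a\ge1$ such that
\begin{enumerate}
\item[(a)] $a\epsilon\ge z$;
\item[(b)] $a\tau^m\ge1-\phi_{m+1}(1+z)$;
\item[(c)] $(1+a/n)^n(\tau^m+1/n)\ge\bigl(\tau+\frac{1+na}{nm}\bigr)^m$.
\end{enumerate}
\end{lemma}

By (a), some endpoint has $L_a(y)\ge1+z$. Apply Lemma~\ref{lem:end} with $s=1+z$. Under (i), property (b) gives $M(y)\ge1-\tau^m=r\ell$.

For (ii), first observe that
\begin{equation}\label{eq:concave}
\bigl((1+au)^n(\tau^m+u)\bigr)^{1/m}\ge\tau+u\,\frac{1+na}m\qquad(0\le u\le1/n).
\end{equation}
The left side is a geometric mean of affine functions of $u$, so it is concave. Equality holds at $u=0$, and (c) is the inequality at $u=1/n$.

Now take the number $1+u-w$ and $n$ copies of $(1+au)(1-x/n)$. Their sum is at most $m\tau+u(1+na)$. By AM--GM and (\ref{eq:concave}),
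\[
(1+u-w)(1-x/n)^n\le\tau^m+u .
\]
Therefore $G=1+u-(1+u-w)(1-x/n)^n\ge1-\tau^m=r\ell$. This proves Lemma~\ref{lem:line}. $\Box$

\subsection{Proof of Lemma~\ref{lem:slope}}\label{sec:slope}
For $m=2$, take $a=3/(2-z)=3/(1+2\tau)$. Since $\epsilon=z(2-z)/3$, (a) holds with equality. Property (b) reduces to $(1-2z)(1+z)\ge0$. In (c), the left side minus the right side is $2\tau(1-\tau)^2/(1+2\tau)^2\ge0$.

For $m\ge3$, put
\[
\theta=1-z/n=m\tau/n,\qquad E=\theta^{-n/2},\qquad a=a_0E .
\]
By AM--GM, $r\epsilon=(n/m)^m-\tau^m=\frac{zq}m\sum_{i=0}^n\theta^i\ge zq/E$. This is (a).

For (b), the ratio $(1-\frac s{m+1})^{m+1}/(1-\frac sm)^m$ increases with $s$. It decreases with $m$, because $h\mapsto h\ln(1-s/h)$ is concave. For $s\le5/3$ and $m\ge3$, it is therefore at most $(7/12)^4/(4/9)^3<3/2\le a$.

For $m=3$, clearing denominators turns (c) into $P(\theta)\ge0$ on $[2/3,1]$, where
\begin{align*}
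P(\theta)&=3\theta(24\theta+19)^2(16\theta^3+27)-2(24\theta^2+6\theta+19)^3\\
&=23040\theta^5-53520\theta^4+13392\theta^3+17784\theta^2+16245\theta-13718 .
\end{align*}
On this interval $P''$ is convex and is negative at both ends, so $P$ is concave. Both $P(2/3)=39048/27$ and $P(1)=3223$ are positive.

It remains to prove (c) for $m\ge4$. Put $g=1+az$ and $\eta=g/(m\tau(n+a))$. Then $\tau+\frac{1+na}{nm}=(1+a/n)\tau(1+\eta)$, so (c) is equivalent to
\begin{equation}\label{eq:binomial}
n+\tau^{-m}\ge(n+a)(1+\eta)^m .
\end{equation}
For $n\ge3$ and $0\le z\le1/2$, we have
\[
1+\frac z2+\frac{n+2}{8n}z^2\le E\le(6/5)^{3/2}<1.32,\qquad \frac1E\le e^{-z/2}\le1-\frac z2+\frac{z^2}8 .
\]
Define $B=\theta(n+a)\bigl(1-(m-2)\eta/3\bigr)$. Using (\ref{eq:const}),
\begin{align*}
B&=n-z-\frac{n-1}{3n}+a\Bigl(1-\frac{n+2}{3n}z\Bigr)\\
&\ge n-\frac56+1.6\Bigl(1+\frac z2\Bigr)\Bigl(1-\frac{5z}9\Bigr)\ge n+0.6\ge0.9m .
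\end{align*}
From the quadratic term on, consecutive terms in the expansion of $(1+\eta)^m$ have ratio at most $(m-2)\eta/3$. This is less than one, since $B>0$. Summing a geometric series gives
\[
(n+a)(1+\eta)^m\le n+a+\frac g\tau+\frac{g^2}{2\tau B}.
\]
So (\ref{eq:binomial}) follows once $2UB\ge g^2$, where $U=\tau^{-n}-a\tau-g$.

Substituting the definitions gives
\[
\frac UE=QE-\frac1E-\Bigl(Q-1-\frac{a_0-1}m\Bigr)(1+z).
\]
The bounds on $E$ and (\ref{eq:const}) now yield
\begin{align*}
\frac{2mU}E&\ge2(a_0-1)(1+z)+m(3-Q)z+\frac m4\Bigl(Q-1+\frac{2Q}n\Bigr)z^2\\
&\ge2(a_0-1)(1+z)+2.4z+2.5z^2=:I,\\
\frac{g^2}E&\le1+(2a_0-0.5)z+(0.125+1.32a_0^2)z^2=:J .
\end{align*}
As $B\ge0.9m$, it suffices to show $0.9I\ge J$. The derivative of $0.9I-J$ in $a_0$ is $1.8-0.2z-2.64a_0z^2$, which is positive for $a_0\le2$. At $a_0=1.6$, the difference is at least $0.08+0.54z-1.26z^2$. This concave function is positive at $z=0$ and at $z=1/2$. $\Box$

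\section{Near Feasible Solutions with Limited Randomization}
We next ask how much randomization is needed to recover the lost utility.

\begin{theorem}\label{thm:support}
Let $1\le k<m$. Among instances with $m$ disjoint groups and $\sum_t\alpha_t=b$, near feasible lotteries over at most $k$ sets have worst-case ratio exactly $\rho(m,k)$. Without the condition on the quotas, the ratio lies in $[\rho(m+1,k),\rho(m,k)]$.
\end{theorem}

The upper bound comes from the following lemma. Define $\Lambda(w)=0$ for $w\le1$, and $\Lambda(w)=\lfloor w\rfloor(1-1/w)^{\lfloor w\rfloor}$ for $w>1$.

\begin{lemma}\label{lem:loss}
In example (\ref{eq:example}), suppose that a lottery has probabilities $p_1,\dots,p_k$ and that $\mathbb E|S\cap V_t|\le\lambda R$ for all $t$, where $\lambda>0$. Then
\[
1-\mathbb Ef_R(S)\ge\max\Bigl\{\lambda\,\Lambda(1/\lambda-k+1),\ \frac1e\sum_i(p_i-\lambda)^+\Bigr\}.
\]
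\end{lemma}
\emph{Proof:} Put $w_i=p_i/\lambda$. The fractions $|S_i\cap V_t|/R$ are at most $1/w_i$ and sum to at most one. Increasing a fraction, or moving mass from a smaller fraction to a larger one, cannot increase the product in (\ref{eq:example}). So for $w_i>1$ and $j=\lfloor w_i\rfloor$, the product is at least its value with $j$ fractions equal to $1/w_i$ and one equal to $1-j/w_i$. That value is $\Lambda(w_i)/w_i$. Hence
\[
1-\mathbb Ef_R(S)\ge\lambda\sum_i\Lambda(w_i).
\]

The function $\Lambda$ is continuous and non-decreasing. For $j<w\le j+1$ with $j\ge1$, we have $\Lambda(w)/(w-1)=\frac jw(1-1/w)^{j-1}$. This ratio therefore decreases on $(1,\infty)$, and its limit is $1/e$. That proves the second bound. With $W=\sum_i(w_i-1)^+\ge1/\lambda-k$, it also gives $\sum_i\Lambda(w_i)\ge\Lambda(1+W)$, which proves the first. $\Box$

\medskip
\noindent\emph{Proof of Theorem~\ref{thm:support}:} List an optimal lottery as $N$ sets, where $N=m$ or $N=m+1$ according to Lemma~\ref{lem:sparse}. Let $h=N-k+1$. The $h$ sets with the smallest products $p_jv_j$ contribute at most $(h/N)OPT$. Merge them, using their conditional probabilities as rates, or discard them if they have no mass. The new lottery has at most $k$ sets, and each expected count changes by less than one. By (\ref{eq:few}), its value is at least
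\[
\Bigl(1-\frac hN(1-r_h)\Bigr)OPT=\rho(N,k)\,OPT .
\]

For the upper bound, take $f_R$ with $\alpha_t=\beta_t=R/m$. Lemma~\ref{lem:loss} applies to every near feasible lottery with $\lambda=1/m+1/R$. As $R\to\infty$, its first bound tends to $\Lambda(m-k+1)/m=1-\rho(m,k)$. $\Box$

\begin{corollary}\label{cor:entropy}
Fix $\gamma\in[0,1]$. For $m$ disjoint groups, the worst-case ratio of near feasible lotteries with at most $\gamma\log_2m$ bits of Shannon entropy tends to $1-(1-\gamma)/e$ as $m\to\infty$.
\end{corollary}
\emph{Proof:} Let $\gamma'=(\gamma\log_2m-1)^+/\log_2(m+1)$. Play the lottery of Lemma~\ref{lem:sparse} with probability $\gamma'$, and the set of Theorem~\ref{thm:det} otherwise. This is near feasible, meets the entropy limit, and has ratio at least $1-(1-\gamma')/e$.

Conversely, take $f_R$ with $R=m$ and $\alpha_t=\beta_t=1$, so that $\lambda=2/m$ is valid. By the entropy limit, the sets of probability at most $\lambda\log_2m$ have total mass at most $\gamma+o(1)$. Hence $\sum_i(p_i-\lambda)^+\ge1-\gamma-o(1)$, and Lemma~\ref{lem:loss} applies. $\Box$

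\medskip
A \emph{schedule} with $T$ rounds is a list of $T$ sets from $\mathcal F$, with repetitions allowed. We identify it with the uniform lottery on its rounds.

\begin{theorem}\label{thm:horizon}
For $m\ge2$ disjoint groups and $T>m$, the worst-case ratio of near feasible schedules with $T$ rounds lies between $1-\frac{m+1}T$ and $1-\frac{m-1}{8T}$.
\end{theorem}
\emph{Proof:} Multiply the probabilities of an optimal lottery on $m+1$ sets by $T$. Set aside $m+1$ units of mass, taking the lowest values first. The rest carries at least a $1-(m+1)/T$ fraction of the value. Give a set with remaining mass $x$ its own $\lceil x\rceil$ rounds, each of capacity one. This uses at most $T$ rounds. Fill all $T$ rounds to capacity with the mass set aside, and merge the sets within each round. The schedule is near feasible by Lemma~\ref{lem:merge}. Since $M(y)\ge\max_jy_jv_j$, it keeps the value of all the mass that was not set aside.

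For the upper bound, take $f_R$ with $\alpha_t=\beta_t=R/(2T)$ for $t<m$, and give the remaining quota to $V_m$. In any round of a near feasible schedule, each fraction $x_t=|S\cap V_t|/R$ with $t<m$ is at most $\kappa=1/2+T/R$. Put $s=\sum_{t<m}x_t\le1-x_m$. For $R>2T$, concavity of $\ln(1-x)$ gives
\[
1-f_R(S)\ge s\,(1-\kappa)^{s/\kappa}\ge s\,(1-\kappa)^{1/\kappa}.
\]
The average of $s$ over the rounds is at least $(m-1)(\frac1{2T}-\frac1R)$. Letting $R\to\infty$ completes the proof. $\Box$

\section{Conclusion}
For monotone submodular utilities and $m\ge2$ disjoint groups, one near feasible set achieves a $1-(1-1/m)^m$ fraction of the optimal fair lottery, and this is tight. For large $m$, improving on $1-1/e$ by a constant requires $\Omega(m)$ sets in the worst case. We have not determined the exact ratio for $k\ge2$ sets under general quotas, or the leading constant in the $\Theta(m/T)$ loss of finite schedules.

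\end{document}
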